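\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,dsfont}

\newcommand{\mat}{\boldsymbol}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\E}{\operatorname{\mathds{E}}}
\newcommand{\ind}[1]{\mathds{1}\{#1\}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rin}{\mathcal{R}_{\mathrm{in}}}
\newcommand{\Rout}{\mathcal{R}_{\mathrm{out}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Interference Coordination:\\ Capacity with a Deterministic Second Link\\ and Uncomputability in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two transmitters that use separate discrete memoryless links and must give a prescribed type to the interference seen by an observer. The first may send a rate-limited coordination message to the second. We enlarge the achievable region of Blasco-Serrano, Thobaben, and Skoglund for this problem and derive an outer bound. When the second link is deterministic, the bounds meet for every first link and every interference channel, and the coordination rate of the earlier region can exceed the optimal one by any factor. Then, we let the second link be noisy. Using the undecidability of subgroup tests, we prove that no algorithm, given the channel and the other two rates, approximates the largest rate of the second user within any fixed number of bits. This holds even with a noiseless first link and binary deterministic interference, the other alphabets being finite but unrestricted. Hence, no single-letter formula with computable cardinality bounds covers all channels.
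\end{abstract}

\section{Introduction}
A transmission reaches devices other than its receiver, and many of them have no message to decode. What matters to such a device is often the frequency with which each level of interference occurs. Blasco-Serrano, Thobaben, and Skoglund \cite{BTS14} formalized this by prescribing the type of the interference, in the spirit of empirical coordination \cite{CPC10}. They found the capacity region for a single transmitter. For two transmitters with separate links and a one-way coordination message, they obtained an inner bound \cite[Theorem~12]{BTS14} but no converse. We know of no later improvement for this model.

In this work, we show that noise has very different effects on the two links. Noise on the first link is no obstacle to a single-letter solution: we give a larger inner bound and an outer bound that coincide whenever the second link is deterministic. The ingredients of our code are known. The coordination link carries part of a message, as in \cite{Wil83}. Superposition coding at the first encoder is combined with Gel'fand-Pinsker coding \cite{GP80} at the second, as Liu, Mari\'c, Goldsmith, and Shamai \cite{LMGS08} did for the cognitive Z-interference channel. A deterministic output serves as the auxiliary variable, as in the semi-deterministic cognitive channel \cite{RTD10}. In both cognitive models, one encoder knows the entire message of the other.

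The scheme in \cite{LMGS08} is optimal when the link of the non-cognitive user is noiseless, so one might expect a formula for our region when the first link is noiseless. We prove instead that the region is then uncomputable. Several negative results precede ours. The capacity of finite-state channels is uncomputable \cite{EP18}, and Marton's region is not always the broadcast capacity region \cite{HLL26}. Closest to our work, Wydaeghe \cite{Wyd26} deduced the uncomputability of Gaussian network capacity from $\mathsf{MIP}^*=\mathsf{RE}$ \cite{JNVWY20}. Section~1 of \cite{Wyd26} also reports uncomputability results for discrete channels, including those of Peng for the relay channel and the one-sided interference channel. These results do not cover the present model, in which there is no relay and each receiver hears only its own transmitter. Our reduction starts from the subgroup tests of Bowen, Chapman, Lubotzky, and Vidick \cite{BCLV24,BCV25}. Its main step shows that, on suitable channels, every nearly optimal code pairs up its time instants through a permutation. For this step we borrow the idea of a dictatorship test from the analysis of Boolean functions \cite{FKN02,OD14}.

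The rest of this section fixes the notation. Section~\ref{sec:det} gives bounds for all channels and solves the case of a deterministic second link. Section~\ref{sec:noisy} treats a noisy second link, and Section~\ref{sec:concl} concludes.

\subsection{Preliminaries}
All alphabets are finite and logarithms are binary. We write $[n]\triangleq\{1,\ldots,n\}$, $[x]^+\triangleq\max(x,0)$, $\mat{X}^n\triangleq(X_1,\ldots,X_n)$, and $\mat{X}_{\T}\triangleq(X_i)_{i\in\T}$. Typicality and the covering, packing, and support lemmas are used as in \cite{GK11}.

\begin{definition}[Type]
The type of $\mat{z}^n$ is the probability mass function (pmf) $T_{\mat{z}^n}(z)\triangleq\frac1n\sum_{t=1}^n\ind{z_t=z}$.
\end{definition}

\begin{definition}[Information density]
For random variables $X,Y,W$, let
\begin{align*}
h(X|W)&\triangleq-\log P_{X|W}(X|W),\\
\imath(X;Y|W)&\triangleq h(X|W)-h(X|Y,W).
\end{align*}
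\end{definition}

These random variables have means $H(X|W)$ and $I(X;Y|W)$, and they obey the chain rules pointwise. Every information density $\imath$ satisfies $\E2^{-\imath}\le1$. Since $[x]^+\le2^x$, we have
\begin{align}
\E[-\imath]^+\le1,\qquad \Pr(\imath\le-x)\le2^{-x}.\label{eq:neg}
\end{align}
We write $\xi\succeq\zeta$ if $\E[\zeta-\xi]^+$ is at most a universal constant. It suffices that $\E2^{\zeta-\xi}$ be at most such a constant.

\section{Deterministic Second Link}
\label{sec:det}
Consider the two-user scenario of \cite{BTS14}. The channel is memoryless with law $P_{Y_1|X_1}P_{Y_2|X_2}P_{Z|X_1,X_2}$. Decoder~$j$ observes $Y_j$, and $Z$ is the interference.

\begin{definition}[Code]
In a code of length $n$ and rates $(R_1,R_2,R_c)$, the messages $M_1,M_2$ are independent, with $M_j$ uniform on $\lceil2^{nR_j}\rceil$ values. Encoder~1 maps $M_1$ to $\mat{X}_1^n$ and to an index $M_c$ with $\lfloor2^{nR_c}\rfloor$ possible values. Encoder~2 maps $(M_2,M_c)$ to $\mat{X}_2^n$. Decoder~$j$ estimates $M_j$ from $\mat{Y}_j^n$.
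\end{definition}

\begin{definition}[Achievability]
A tuple $(R_1,R_2,R_c,G_Z)$ with non-negative rates is achievable if, for some sequence of codes, both error probabilities vanish and $T_{\mat{Z}^n}\rightarrow G_Z$ in probability. The \emph{communication-interference capacity region} $\mathcal{C}$ consists of these tuples and their limits.
\end{definition}

We say that a pmf \emph{induces} $G_Z$ if $Z\sim G_Z$ when its pair $(X_1,X_2)$ is fed to the channel. The inner bound in \cite{BTS14} is $\operatorname{conv}(\mathcal{R})$, where $\mathcal{R}$ is given by
\begin{align*}
&R_1<I(X_1;Y_1),\qquad R_c>I(U;X_1),\\
&R_2<[I(X_2;Y_2)-I(U;X_2)]^+
\end{align*}
for some $P_UP_{X_1|U}P_{X_2|U}$ that induces $G_Z$.

Let $\Rout$ be the set of tuples such that
\begin{align}
R_1&\le I(X_1;Y_1),\label{eq:r1}\\
R_1&\le R_c+I(X_1;Y_1|U),\label{eq:rc}\\
R_2&\le I(X_2;Y_2|U)\label{eq:r2out}
\end{align}
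for some $P_UP_{X_1|U}P_{X_2|U}$ that induces $G_Z$. The support lemma, applied to product pmfs, preserves $P_{X_1,X_2}$ and the two conditional informations with $\abs{\mathcal{U}}\le\abs{\mathcal{X}_1}\abs{\mathcal{X}_2}+1$. In particular, $\Rout$ is closed.

Let $\Rin$ be the closure of the set of tuples that satisfy \eqref{eq:r1}, \eqref{eq:rc}, and
\begin{align}
R_2&\le I(V;Y_2|W)-I(V;U|W),\label{eq:r2in}\\
R_1+R_2&\le I(X_1;Y_1|W)+I(W,V;Y_2)\nonumber\\
&\quad-I(V;U|W)\label{eq:sum}
\end{align}
for some $P_UP_{X_1|U}P_{V,X_2|U}$ that induces $G_Z$ and some function $W$ of $U$.

\begin{theorem}\label{th:capacity}
For every channel,
\begin{align*}
\operatorname{conv}(\mathcal{R})\subseteq\Rin\subseteq\mathcal{C}\subseteq\Rout.
\end{align*}
Moreover:
\begin{enumerate}
\item[i)] If $Y_2$ is a function of $X_2$, then $\Rin=\mathcal{C}=\Rout$.
\item[ii)] For every channel, these three regions contain the same tuples with $R_c\le\min I(X_1;Y_2)$, where the minimum is over all $P_{X_1,X_2}$ that induce $G_Z$.
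\end{enumerate}
\end{theorem}

Observe that, given \eqref{eq:r1}, condition \eqref{eq:rc} holds as soon as $R_c\ge I(U;Y_1)$, whereas $\mathcal{R}$ requires $R_c>I(U;X_1)$. The reason is that Encoder~1 designs its own codebook. It can group the codewords around a few sequences $\mat{u}^n$ instead of compressing them like an i.i.d.\ source. The next example shows that the saving can be arbitrarily large.

\begin{example}
As in \cite[Example~13]{BTS14}, each encoder has $4$ weak and $12$ strong symbols. Let $Z=1$ if both inputs are strong and $Z=0$ otherwise, and require $G_Z(0)=1$. Let $Y_2=X_2$, and let the first link deliver its input with probability $\beta>0$ and erase it otherwise.

The rate $R_1=4\beta$ forces $X_1$ to be uniform. Given $U=u$, one of the two inputs must be weak with probability one. Let $\alpha\le1/4$ be the total probability of the values $u$ for which this is true of $X_1$. Then $H(X_2|U)\le2+2\alpha\le5/2$, and the value $5/2$ requires $U$ to determine whether $X_1$ is weak. Taking $U$ to be that indicator attains it. Since \eqref{eq:rc} reads $R_c\ge\beta I(U;X_1)$, the least coordination rate for $(R_1,R_2)=(4\beta,5/2)$ is
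\begin{align*}
\beta H_b(1/4)\approx0.81\beta,
\end{align*}
where $H_b$ is the binary entropy function.

In contrast, dividing $R_1$ by $\beta$ maps $\mathcal{R}$ into the capacity region for $\beta=1$, which is closed and convex. Thus, even the closure of $\operatorname{conv}(\mathcal{R})$ needs $R_c\ge H_b(1/4)$ for this pair, which is $1/\beta$ times the optimum.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:capacity}]
Taking $W$ constant and $V=X_2$ (or $V$ constant) gives $\mathcal{R}\subseteq\Rin$, because $I(U;Y_1)\le I(U;X_1)$. The set $\Rin$ is convex because a time-sharing variable can be included in $W$ and $U$.

To show that $\Rin\subseteq\mathcal{C}$, fix a pmf and rates that satisfy the four inequalities. Split $R_1=r_w+r_u+r_x$ into non-negative parts with
\begin{align*}
r_w&=[R_1-I(X_1;Y_1|W)]^+,\\
r_x&=\min\{R_1,I(X_1;Y_1|U)\}.
\end{align*}
By \eqref{eq:rc}, $r_w+r_u\le R_c$. Decrease each positive rate among $r_w,r_u,r_x,R_2$ by a small $2\epsilon$, and let $r_v=I(V;U|W)+\epsilon$. An index of rate zero need not be decoded.

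\subsection*{Codebook generation}
Draw the following sequences letter by letter, with indices $m_w,m_u,m_x,m_2,l$ of rates $r_w,r_u,r_x,R_2,r_v$:
\begin{itemize}
\item $\mat{w}^n(m_w)$ from $P_W$ and $\mat{u}^n(m_w,m_u)$ from $P_{U|W}$,
\item $\mat{x}_1^n(m_w,m_u,m_x)$ from $P_{X_1|U}$,
\item $\mat{v}^n(m_w,m_2,l)$ from $P_{V|W}$,
\item $\mat{x}_2^n(m_w,m_u,m_2,l)$ from $P_{X_2|U,V}$.
\end{itemize}

\subsection*{Encoding}
Encoder~1 transmits $\mat{x}_1^n(m_w,m_u,m_x)$ and sets $m_c=(m_w,m_u)$. Encoder~2 takes the first $l$ for which $\mat{v}^n(m_w,m_2,l)$ is jointly typical with $\mat{u}^n(m_c)$, or $l=1$ if there is none, and transmits the corresponding $\mat{x}_2^n$.

\subsection*{Decoding}
Decoder~1 recovers its three indices by joint typicality. Decoder~2 outputs the unique $m_2$ for which $(\mat{w}^n(m_w),\mat{v}^n(m_w,m_2,l),\mat{y}_2^n)$ is typical for some $(m_w,l)$.

\subsection*{Analysis of the error probability}
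By the covering lemma, the search for $l$ succeeds with probability tending to one. Given the selected $\mat{U}^n$, the sequence $\mat{X}_1^n$ is drawn memorylessly and independently of the selected $(\mat{V}^n,\mat{X}_2^n)$. By conditional typicality, all the selected sequences and the outputs are therefore jointly typical with probability tending to one. This gives the required type of $\mat{Z}^n$.

By the packing lemma, Decoder~1 succeeds if $r_x$, $r_u+r_x$, and $r_w+r_u+r_x$ are smaller than $I(X_1;Y_1|U)$, $I(X_1;Y_1|W)$, and $I(X_1;Y_1)$, respectively. Each condition is needed only if its first summand is positive, and then it holds by construction. If $R_2>0$, Decoder~2 succeeds provided that
\begin{align*}
R_2+r_v&<I(V;Y_2|W),\\
r_w+R_2+r_v&<I(W,V;Y_2),
\end{align*}
which follow from \eqref{eq:r2in} and \eqref{eq:sum}. Selecting good codebooks and letting the typicality parameters and $\epsilon$ tend to zero proves $\Rin\subseteq\mathcal{C}$.

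\subsection*{Converse}
Given a code, let $Q$ be uniform on $[n]$ and independent of everything else, and let $U=(M_c,Q)$. The codewords are conditionally independent given $M_c$, so $X_{1Q}-U-X_{2Q}$ is a Markov chain. By Fano's inequality, up to terms $o(n)$,
\begin{align*}
nR_1&\le I(M_1;\mat{Y}_1^n)\le nI(X_{1Q};Y_{1Q}),\\
nR_1&\le H(M_c)+I(M_1;\mat{Y}_1^n|M_c)\\
&\le nR_c+nI(X_{1Q};Y_{1Q}|U),\\
nR_2&\le I(M_2;\mat{Y}_2^n|M_c)\le nI(X_{2Q};Y_{2Q}|U).
\end{align*}
The law of $Z_Q$ is $\E T_{\mat{Z}^n}$, which tends to $G_Z$. Since $\Rout$ is closed, $\mathcal{C}\subseteq\Rout$.

Finally, take a tuple in $\Rout$ and its pmf. In case i), let $W$ be constant and $V=Y_2$. Then \eqref{eq:r2out} and \eqref{eq:r2in} both read $R_2\le H(Y_2|U)$, and \eqref{eq:sum} is the sum of \eqref{eq:r1} and \eqref{eq:r2in}. In case ii), let $W=U$ and $V=X_2$. Again \eqref{eq:r2in} equals \eqref{eq:r2out}, and \eqref{eq:sum} follows from \eqref{eq:rc}, \eqref{eq:r2out}, and $R_c\le I(X_1;Y_2)\le I(U;Y_2)$.
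\end{proof}

\section{Noisy Second Link}
\label{sec:noisy}
Consider now the scenario in which only the second link is noisy. We call a channel an \emph{exclusion channel} if $Y_1=X_1$, the entries of $P_{Y_2|X_2}$ are rational, and $Z\in\{0,1\}$ is a function of $(X_1,X_2)$. Let $\delta_0$ be the point mass at $Z=0$. Prescribing this type simply excludes certain pairs of inputs. Define
\begin{align*}
C_2(R_1,R_c)\triangleq\sup\{R_2:(R_1,R_2,R_c,\delta_0)\in\mathcal{C}\},
\end{align*}
with $\sup\emptyset=0$. In the following result, the alphabets are part of the description of the channel.

\begin{theorem}\label{th:uncomputable}
\mbox{}
\begin{enumerate}
\item[i)] The set of all exclusion channels, paired with non-negative integers $R_1,R_2,R_c$ such that $(R_1,R_2,R_c,\delta_0)\notin\mathcal{C}$, is not recursively enumerable.
\item[ii)] For every $\Delta>0$, there is no algorithm that, given an exclusion channel and non-negative integers $R_1,R_c$, returns a rational number within $\Delta$ of $C_2(R_1,R_c)$.
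\end{enumerate}
\end{theorem}

Suppose that a region is defined, like $\Rout$, by finitely many non-strict information inequalities over factorized pmfs on alphabets of computable size. By compactness, a finite grid search certifies that a tuple lies outside it. Part i) thus implies that no such formula equals $\mathcal{C}$ for all channels, even if it uses a computable number of letters. It does not exclude formulas with unbounded auxiliary alphabets, such as the one found for the broadcast channel in \cite{SS26}.

The idea of the proof is the following. Encoder~2 must match vertices chosen by Encoder~1 with neighbors in a sparse graph, and each match costs it about $\ell$ bits. The encoders can halve this cost by sending every edge twice. We show that there is essentially no other way to halve it. A good code therefore defines permutations of its time instants, and we make the channel check that these permutations pass a given test.

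We first state the two external results that we need (Lemmas~\ref{lemma:tests} and~\ref{lemma:fkn}) and then prove three auxiliary results (Lemmas~\ref{lemma:graph}, \ref{lemma:count}, and~\ref{lemma:matching}).

\begin{definition}[Test]
A test consists of a non-empty finite set $\mathcal{G}$, the set $\mathcal{K}$ of all words up to some given length in the free group generated by $\mathcal{G}$, and a family $\mathcal{F}$ of subsets of $\mathcal{K}$. An \emph{action} on $[n]$ assigns a permutation of $[n]$ to each $s\in\mathcal{G}$, and hence to each word. A point $t\in[n]$ \emph{passes} if $\{w\in\mathcal{K}:wt=t\}\in\mathcal{F}$.
\end{definition}

\begin{lemma}[{\cite[Theorems~7.3 and~7.4]{BCLV24}, \cite{BCV25}}]\label{lemma:tests}
From a Turing machine one can compute a test with the following properties. If the machine halts, then in some finite action all points pass. If it does not halt, then the supremum over all finite actions of the fraction of passing points is less than $1$.
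\end{lemma}

A test in \cite{BCLV24} draws one of finitely many challenges of this kind at random. We obtain the form above by requiring all challenges of positive probability at once. This preserves the value $1$ and cannot increase any other value.

A \emph{dictator} with coordinate $i$ is one of the functions $\ind{i\in\T}$ and $\ind{i\notin\T}$ of the set $\T\subseteq[N]$.

\begin{lemma}[{\cite{FKN02}, see \cite[Sec.~2.5]{OD14}}]\label{lemma:fkn}
Let $f$ map the subsets of $[N]$ to $\{0,1\}$. If the squared Fourier coefficients of degree one of $2f-1$ add up to at least $1-\epsilon$, then $f$ differs from some dictator on at most a fraction $c\epsilon$ of the subsets, where $c$ is a universal constant.
\end{lemma}

From now on, $\ell$ is a large integer and all asymptotic notation refers to $\ell\rightarrow\infty$. We set
\begin{align*}
\tau\triangleq3\ell,\quad m\triangleq\ell^2,\quad L\triangleq\ell^3,\quad\gamma\triangleq\lceil\log(2L)\rceil.
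\end{align*}
Let $\mathbb{F}$ be the field with $2^m$ elements. We call the $2^L$ elements of $\mathcal{S}\triangleq\mathbb{F}^\ell$ \emph{vertices}. A random vertex $S$ satisfies $\E2^{h(S|W)}\le2^L$ for any $W$. Hence,
\begin{align}
\tau+L\ind{h(S|W)\ge\tau}&\succeq h(S|W),\label{eq:point}\\
\Pr(h(S|W)\ge\tau)&\ge H(S|W)/L-o(1).\label{eq:mean}
\end{align}

\begin{lemma}\label{lemma:graph}
For all large $\ell$, one can compute a set of edges $\mathcal{E}\subseteq\mathcal{S}\times\mathcal{S}$ and a partition of $\mathcal{S}$ into bins of size $2^{\ell+\gamma}$ with the following properties.
\begin{enumerate}
\item[a)] For each $a\in\mathcal{S}$, every bin contains some $a'$ with $(a,a')\in\mathcal{E}$.
\item[b)] Let $A,A',B,B'$ be random vertices and let $W$ be any random variable. Let $\mathcal{A}$ be the event that $(A,A')\in\mathcal{E}$, $h(A|W)\ge\tau$, and $h(A'|W)\ge\tau$. Define $\mathcal{B}$ likewise from $(B,B')$. Then
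\end{enumerate}
\begin{align}
\imath(A;A'|W)&\succeq\ell\ind{\mathcal{A}},\label{eq:one}\\
I(A,B;A',B'|W)&\ge\ell\Pr(\mathcal{A}\cap\mathcal{B})-5\nonumber\\
&\quad+\ell\Pr(\mathcal{A}\cap\mathcal{B}\cap\{A\ne B\}).\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
Let $D=2^\tau$. Fix any partition and put each pair in $\mathcal{E}$ independently with probability $2^{-\ell}$. Property a) fails with probability at most $2^{2L}\exp(-2L)$. Consider two further properties.
\begin{itemize}
\item The product of any two sets of at most $D$ vertices contains at most $6D^22^{-\ell}$ edges.
\item Let $r,r'\le D$. Suppose that $a_1,b_1,\ldots,a_r,b_r$ are all distinct, that $a'_1,\ldots,a'_{r'}$ are distinct, and that $b'_1,\ldots,b'_{r'}$ are distinct. Then at most $6D^22^{-2\ell}$ pairs $(i,j)$ have both $(a_i,a'_j)$ and $(b_i,b'_j)$ in $\mathcal{E}$.
\end{itemize}
Each count is a sum of independent indicators whose mean is at most one sixth of the stated bound $x$. By the Chernoff bound, it exceeds $x$ with probability at most $2^{-x}\le2^{-6D2^\ell}$. There are only $2^{O(LD)}$ counts. Thus, for large $\ell$, some $\mathcal{E}$ has all three properties, and exhaustive search finds it.

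To prove b), let $\widetilde{\Pr}$ be the law $P_WP_{A,B|W}P_{A',B'|W}$, and fix a value of $W$. The conditional pmf of $A$, restricted to its atoms of mass at most $1/D$, is a convex combination of measures that put mass $1/D$ on each of at most $D$ vertices. The same holds for $A'$. Therefore $\widetilde{\Pr}(\mathcal{A})\le6\cdot2^{-\ell}$. A change of measure gives $\E2^{\ell\ind{\mathcal{A}}-\imath(A;A'|W)}\le7$, which proves \eqref{eq:one}.

Next, restrict the conditional pmf of $(A,B)$ to the pairs $a\ne b$ whose two marginal masses are at most $1/D$, and multiply it by $D$. The resulting matrix has row and column sums at most $1$ and total at most $D$. By the integrality of network flows, it is a convex combination of matchings $\{(a_i,b_i)\}$ of size at most $D$ with $a_i\ne b_i$. The same argument applies to $(A',B')$, without the condition $a'\ne b'$. A pair $(a_i,b_i)$ shares a vertex with at most two others, so the matching splits into three parts in each of which all vertices are distinct. Thus,
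\begin{align*}
\widetilde{\Pr}(\mathcal{A}\cap\mathcal{B}\cap\{A\ne B\})\le18\cdot2^{-2\ell}.
\end{align*}
With $\zeta=\ell\ind{\mathcal{A}\cap\mathcal{B}}(1+\ind{A\ne B})$, a change of measure gives $\E2^{\zeta-\imath(A,B;A',B'|W)}\le1+6+18$. Jensen's inequality yields \eqref{eq:two}.
\end{proof}

\begin{definition}[Tight system]\label{def:tight}
For each $\ell$ in an unbounded set, let $N\ge1$ be an integer and let $\Xi,\Xi'$ be random variables. For $j\in[N]$, let the vertices $A_j,B_j$ be functions of $\Xi$ and the vertices $A'_j,B'_j$ be functions of $\Xi'$. We call the $2N$ pairs $(A_j,A'_j)$ and $(B_j,B'_j)$ \emph{slots}. The system is \emph{tight} if:
\begin{enumerate}
\item[1)] $I(\Xi;\Xi')\le N\ell+o(N\ell)$;
\item[2)] the expected number of slots outside $\mathcal{E}$ is $o(N)$;
\item[3)] $H(\mat{A}^N)$ and $H(\mat{B}'^N)$ are at least $NL-o(NL)$;
\item[4)] the expected number of slots $(S,S')$ with $h(S|\Xi')<2\tau$ or $h(S'|\Xi)<2\tau$ is $o(N)$.
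\end{enumerate}
\end{definition}

In a list $(S_1,S'_1),\ldots,(S_r,S'_r)$ of distinct slots, we say that slot $j$ is \emph{fresh} if $h(S_j|\mat{S}^{j-1})\ge\tau$ or $h(S'_j|\mat{S}'^{j-1})\ge\tau$. All error terms below are uniform over lists and over sets $\T\subseteq[N]$.

\begin{lemma}\label{lemma:count}
In a tight system, the expected number of fresh slots in any list is at most
\begin{align}
I(\mat{S}^r;\mat{S}'^r)/\ell+o(N)\le N+o(N).\label{eq:count}
\end{align}
Moreover, for every $\T\subseteq[N]$,
\begin{align}
H(\mat{A}_\T)&=\abs{\T}L+o(NL),\label{eq:hA}\\
H(\mat{B}^N|\mat{A}_\T)&=(N-\abs{\T})L+o(NL),\label{eq:hB}
\end{align}
and the same holds for the primed variables.
\end{lemma}

\begin{proof}
Let $\xi_j=\imath(\mat{S}^j;\mat{S}'^j)-\imath(\mat{S}^{j-1};\mat{S}'^{j-1})$. By the chain rule,
\begin{align*}
\xi_j&=\imath(S_j;S'_j|\mat{S}^{j-1})+\imath(S_j;\mat{S}'^{j-1}|\mat{S}^{j-1},S'_j)\\
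&\quad+\imath(\mat{S}^{j-1};S'_j|\mat{S}'^{j-1}).
\end{align*}
By \eqref{eq:neg} and \eqref{eq:one}, we have $\xi_j\succeq\ell\ind{\mathcal{A}_j}$, where $\mathcal{A}_j$ is the event of Lemma~\ref{lemma:graph} for $(S_j,S'_j)$ and $W=\mat{S}^{j-1}$. By symmetry, the same holds for the event $\mathcal{A}'_j$ defined with $W=\mat{S}'^{j-1}$. Hence $\xi_j\succeq\ell\ind{\mathcal{A}_j\cup\mathcal{A}'_j}$.

Since $h(S'_j|\mat{S}^{j-1})=h(S'_j|\Xi)+\imath(S'_j;\Xi|\mat{S}^{j-1})$, \eqref{eq:neg} gives
\begin{align*}
\Pr(h(S'_j|\mat{S}^{j-1})<\tau)\le\Pr(h(S'_j|\Xi)<2\tau)+2^{-\tau},
\end{align*}
and symmetrically for $h(S_j|\mat{S}'^{j-1})$. By conditions 2) and 4), the expected number of fresh slots for which $\mathcal{A}_j\cup\mathcal{A}'_j$ fails is $o(N)$. Summing $\E\xi_j$ over $j$ and using condition 1) proves \eqref{eq:count}.

Now list all $A$-slots and then all $B$-slots. By condition 3) and \eqref{eq:mean}, on average $N-o(N)$ of the $A$-slots are fresh. By \eqref{eq:count}, only $o(N)$ of the $B$-slots are. By \eqref{eq:mean} again, $H(\mat{B}^N|\mat{A}^N)$ and $H(\mat{B}'^N|\mat{A}'^N)$ are $o(NL)$. Listing the $B$-slots first shows the same for $H(\mat{A}^N|\mat{B}^N)$ and $H(\mat{A}'^N|\mat{B}'^N)$. Thus $H(\mat{A}^N)$, $H(\mat{A}^N,\mat{B}^N)$, and their primed versions all equal $NL+o(NL)$. As each vertex has entropy at most $L$, \eqref{eq:hA} and \eqref{eq:hB} follow.
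\end{proof}

\begin{lemma}\label{lemma:matching}
In a tight system, there exist a random variable $\Pi$ with $I(\Xi;\Pi)=O(N\ell)$ and a permutation $\sigma$ of $[N]$, determined by $\Pi$, such that
\begin{align*}
\E\abs{\{j:B_j\ne A_{\sigma(j)}\}}=o(N).
\end{align*}
\end{lemma}

\begin{proof}
We write $\xi_j\approx\zeta_j$ if $\sum_{j=1}^N\E\abs{\xi_j-\zeta_j}=o(N)$. Since $\abs{x}=x+2[-x]^+$, this holds whenever
\begin{align}
\sum_j\E[\zeta_j-\xi_j]^+=o(N),\quad\sum_j\E(\xi_j-\zeta_j)\le o(N).\label{eq:squeeze}
\end{align}
For $\T\subseteq[N]$, let
\begin{align*}
F_j(\T)\triangleq h(B_j|\mat{A}_\T,\mat{B}^{j-1})/L,
\end{align*}
and let $f_j(\T)\triangleq\ind{F_j(\T)\ge1/2}$. Define $F'_j$ and $f'_j$ likewise from the primed variables. The Boolean function $f_j$ is determined by $\Xi$, and $f'_j$ is determined by $\Xi'$. If $I(\Xi;\Gamma)=o(NL)$, then \eqref{eq:neg}, the chain rule, and \eqref{eq:squeeze} give
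\begin{align}
F_j(\T)\approx h(B_j|\mat{A}_\T,\mat{B}^{j-1},\Gamma)/L.\label{eq:robust}
\end{align}

We proceed in five steps. We show that i) $f_j$ and $f'_j$ nearly agree, ii) they are nearly balanced, and iii) they are close to dictators. We then show that iv) the coordinates of these dictators form a matching and v) matched vertices are equal.

i) List the $A$-slots in $\T$ and then all $B$-slots, and let $\phi_j$ indicate that $(B_j,B'_j)$ is fresh. By \eqref{eq:mean} and \eqref{eq:hA}, on average $\abs{\T}-o(N)$ of these $A$-slots are fresh. Applying \eqref{eq:count} to them alone and to the whole list, we obtain
\begin{align}
I(\mat{A}_\T;\Xi')\ge\ell\abs{\T}-o(N\ell)\label{eq:costT}
\end{align}
and $\sum_j\E\phi_j\le N-\abs{\T}+o(N)$. By \eqref{eq:point}, $\E[F_j(\T)-\phi_j]^+=o(1)$, and by \eqref{eq:hB},
\begin{align}
\sum_j\E F_j(\T)=N-\abs{\T}+o(N).\label{eq:sumF}
\end{align}
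Thus, \eqref{eq:squeeze} gives $F_j(\T)\approx\phi_j$, and likewise $F'_j(\T)\approx\phi_j$. As $\phi_j$ is binary, rounding at most doubles the distance to it. Therefore,
\begin{align}
F_j(\T)\approx f_j(\T)\approx f'_j(\T).\label{eq:agree}
\end{align}
For $\T\subseteq\T'$, the difference $F_j(\T)-F_j(\T')$ is an information density divided by $L$. By \eqref{eq:neg} and \eqref{eq:sumF}, its mean absolute values add up to at most $\abs{\T'\setminus\T}+o(N)$. Comparing two arbitrary sets with their intersection gives
\begin{align}
\sum_j\E\abs{f_j(\T)-f_j(\T')}\le\abs{\T\triangle\T'}+o(N).\label{eq:lip}
\end{align}

ii) Let $W_j=(\mat{A}_\T,\mat{B}'^{j-1})$. We have
\begin{align*}
\sum_jH(B'_j|W_j)\ge H(\mat{B}'^N)-I(\Xi;\Xi')=NL-o(NL).
\end{align*}
By \eqref{eq:mean}, $h(B'_j|W_j)<\tau$ for only $o(N)$ indices on average. Using \eqref{eq:one}, condition 2), and \eqref{eq:mean} again,
\begin{align*}
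I(\Xi;\Xi'|\mat{A}_\T)&\ge\sum_jI(B_j;B'_j|W_j)\\
&\ge\ell\sum_j\Pr(h(B_j|W_j)\ge\tau)-o(N\ell)\\
&\ge\frac{\ell}{L}\sum_jH(B_j|\mat{A}_\T,\Xi')-o(N\ell).
\end{align*}
By condition 1) and \eqref{eq:costT}, the left side is at most $\ell(N-\abs{\T})+o(N\ell)$. We may therefore apply \eqref{eq:squeeze} with $\xi_j=h(B_j|\mat{A}_\T,\Xi')/L$ and with $\zeta_j$ equal to the right side of \eqref{eq:robust} for $\Gamma=\Xi'$. This yields
\begin{align}
f_j(\T)\approx h(B_j|\mat{A}_\T,\Xi')/L.\label{eq:nopast}
\end{align}

Let $\mathcal{D}=\{j:f_j(\T)=f_j(\T^c)=0\}$ and $\Upsilon=(\mathcal{D},\mat{B}_\mathcal{D})$. Bounding an entropy by a cross-entropy and using \eqref{eq:nopast},
\begin{align*}
H(\Upsilon|\mat{A}_\T,\Xi')\le N+\E\sum_{j\in\mathcal{D}}h(B_j|\mat{A}_\T,\Xi')=o(NL).
\end{align*}
The same holds for $\T^c$. Also, $I(\mat{A}_\T;\mat{A}_{\T^c}|\Xi')\le NL-H(\mat{A}^N|\Xi')=o(NL)$. The sum of these three quantities is an upper bound on $H(\Upsilon|\Xi')$. Consequently,
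\begin{align*}
H(\mat{B}^N|\Xi')\le L(N-\E\abs{\mathcal{D}})+o(NL).
\end{align*}
The left side is $NL-o(NL)$ by \eqref{eq:hB} and condition 1), so $\E\abs{\mathcal{D}}=o(N)$. Together with \eqref{eq:squeeze}, \eqref{eq:sumF}, and \eqref{eq:agree}, this shows that
\begin{align}
f_j(\T)+f_j(\T^c)\approx1.\label{eq:odd}
\end{align}

iii) From here on, $\T$ is a uniform subset of $[N]$, independent of $(\Xi,\Xi')$. Let $\T'$ be obtained by reversing each membership in $\T$ independently with probability $1/4$. Let $w_{j,k}$ be the sum of the squared Fourier coefficients of degree $k$ of $2f_j-1$, so that $\sum_kw_{j,k}=1$. For each value of $\Xi$, the Fourier expansion gives
\begin{align*}
1-2\E_{\T,\T'}\abs{f_j(\T)-f_j(\T')}&=\sum_k2^{-k}w_{j,k}\\
&\le w_{j,0}+\tfrac14+\tfrac14w_{j,1}.
\end{align*}
By \eqref{eq:lip}, the means of the left sides add up to at least $N/2-o(N)$. Moreover, $w_{j,0}\le\E_\T\abs{f_j(\T)+f_j(\T^c)-1}$, so $w_{j,0}\approx0$ by \eqref{eq:odd}. Hence $w_{j,1}\approx1$.

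Let $\chi_j$ and $\chi'_j$ be the dictators nearest to $f_j$ and $f'_j$, with a fixed rule for ties. Lemma~\ref{lemma:fkn} and \eqref{eq:agree} give $F_j(\T)\approx\chi_j(\T)\approx\chi'_j(\T)$. Dictators with different coordinates disagree on half of the subsets. Thus, $\chi_j$ and $\chi'_j$ have the same coordinate for all but $o(N)$ indices on average.

Let $\Pi$ be the partial map that sends each such $j$ to this common coordinate. Given its domain, which takes $N$ bits to describe, $\Pi$ is determined by either of $\Xi$ and $\Xi'$. Therefore,
\begin{align}
\max\{I(\Xi;\Xi',\Pi),I(\Xi,\Pi;\Xi')\}\le N\ell+o(N\ell).\label{eq:pi}
\end{align}
In particular, $I(\Xi;\Pi)=O(N\ell)$.

iv) For a value $\pi$ of $\Pi$ and an index $j$ with $\pi(j)=i$, define
\begin{align}
\mu_j(\pi)\triangleq\tfrac1L\E_\T I(B_j;A_i|\mat{A}_{\T\setminus i},\mat{B}^{j-1},\Pi=\pi).\label{eq:mu}
\end{align}
Set $\mu_j(\pi)=0$ outside the domain of $\pi$, and note that $0\le\mu_j\le1$. Let $\bar{F}_j(\T)$ be the right side of \eqref{eq:robust} for $\Gamma=\Pi$, so that $\bar{F}_j(\T)\approx\chi_j(\T)$. Whenever $\Pi(j)=i$, the triangle inequality gives
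\begin{align*}
&\E_\T\abs{\bar{F}_j(\T\setminus i)-\bar{F}_j(\T\cup i)}\\
&\qquad\ge1-2\E_\T\abs{\bar{F}_j(\T)-\chi_j(\T)}.
\end{align*}
Given $\Pi=\pi$, the difference on the left is $1/L$ times the density of the information in \eqref{eq:mu}. By \eqref{eq:neg}, we conclude that $\mu_j(\Pi)\approx1$. Hence the set $\mathcal{J}=\{j:\mu_j(\Pi)>1/2\}$ has expected size $N-o(N)$.

For fixed $\pi$ and $i$, the chain rule and $H(A_i|\Pi=\pi)\le L$ give $\sum_{j:\pi(j)=i}\mu_j(\pi)\le1$. So $\Pi$ is injective on $\mathcal{J}$. We extend its restriction to $\mathcal{J}$ to a permutation $\sigma$ by a fixed rule.

v) Condition on $\Pi=\pi$ and on $\T$. For $j\in\mathcal{J}$, let $(\tilde{A}_j,\tilde{A}'_j)$ be the slot $(A_{\sigma(j)},A'_{\sigma(j)})$ if $\sigma(j)\in\T$, and the slot $(B_j,B'_j)$ otherwise. Let $\tilde{W}_j=(\tilde{A}_k,B_k)_{k\in\mathcal{J},k<j}$. Under this conditioning,
\begin{align}
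I(\Xi;\Xi')\ge\sum_{j\in\mathcal{J}}I(\tilde{A}_j,B_j;\tilde{A}'_j,B'_j|\tilde{W}_j).\label{eq:pairs}
\end{align}
We claim that the entropies of the four vertices given $\tilde{W}_j$ fall short of $L$ by $o(NL)$ in total, after summing over $j\in\mathcal{J}$ and averaging over $(\Pi,\T)$.

By injectivity, $\tilde{W}_j$ is a function of $(\mat{A}_{\T\setminus\sigma(j)},\mat{B}^{j-1})$. The entropies of $\tilde{A}_j$ and $B_j$ given $\tilde{W}_j$ are thus at least the mutual information in \eqref{eq:mu}, and the claim for them follows from $\mu_j(\Pi)\approx1$. For the primed vertices, replacing $\tilde{W}_j$ by $\Xi$ can only lower the entropy. Each slot occurs at most twice, and both $H(\mat{A}'^N|\Xi,\Pi)$ and $H(\mat{B}'^N|\Xi,\Pi)$ are $NL-o(NL)$ by Lemma~\ref{lemma:count} and \eqref{eq:pi}. This proves the claim.

By \eqref{eq:mean} and condition 2), the event $\mathcal{A}\cap\mathcal{B}$ of Lemma~\ref{lemma:graph} fails on average for only $o(N)$ terms of \eqref{eq:pairs}. Applying \eqref{eq:two} to each term and averaging, we get
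\begin{align*}
\frac{I(\Xi;\Xi'|\Pi)}{\ell}\ge N+\tfrac12\E\abs{\{j\in\mathcal{J}:B_j\ne A_{\sigma(j)}\}}-o(N).
\end{align*}
The left side is at most $N+o(N)$ by \eqref{eq:pi}, which completes the proof.
\end{proof}

With these results, we can carry out the reduction.

\begin{proof}[Proof of Theorem~\ref{th:uncomputable}]
Given a Turing machine, compute the test of Lemma~\ref{lemma:tests}. Let $e$ be the empty word. If no member of $\mathcal{F}$ contains $e$, no point can pass and we know at once that the machine does not halt, so assume otherwise. Let $g=\abs{\mathcal{G}}$ and $\mathcal{K}_s=\{w\in\mathcal{K}:ws\in\mathcal{K}\}$. Take $\ell\ge g+\abs{\mathcal{K}}+3$ large enough for Lemma~\ref{lemma:graph}, and identify $\mathcal{G}$ with a subset of $\mathbb{F}$. Implied constants may now depend on the test.

\subsection*{Channel construction}
A \emph{record} $\omega$ consists of a table $\theta:\mathcal{K}\rightarrow\mathbb{F}$ and of vertices $a_s,b_s\in\mathbb{F}^\ell$ for $s\in\mathcal{G}$, such that:
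\begin{itemize}
\item $\{w\in\mathcal{K}:\theta(w)=\theta(e)\}\in\mathcal{F}$;
\item $a_s$ begins with the header $(s,(\theta(w))_{w\in\mathcal{K}_s})$;
\item $b_s$ begins with the header $(s,(\theta(ws))_{w\in\mathcal{K}_s})$.
\end{itemize}
The coordinates after the header are \emph{free}. The \emph{visible part} $v(\omega)$ consists of $\theta(e)$, all free coordinates of each $a_s$ except the last, and the last coordinate of each $b_s$. It lies in $\mathbb{F}^d$, where $d=1+\sum_s(\ell-1-\abs{\mathcal{K}_s})$. We identify the records with distinct strings in $\{0,1\}^\lambda$ for some $\lambda$.

The first input is a triple $X_1\in\mathbb{F}^d\times\{0,1\}^\lambda\times\{0,1\}$, and $Y_1=X_1$. The second input is $X_2=(\omega,\omega')$, where $\omega$ is a record and $\omega'=(a'_s,b'_s)_{s\in\mathcal{G}}\in\mathcal{S}^{2g}$. We set $Z=0$ if and only if
\begin{align}
X_1=(v(\omega),J,\ind{J=\omega})\label{eq:probe}
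\end{align}
for some $J$, and $(a_s,a'_s),(b_s,b'_s)\in\mathcal{E}$ for all $s$.

To define the second link, view vertices as polynomials over $\mathbb{F}$ of degree less than $\ell$, and split $\mathbb{F}$ into two halves. The link draws one point uniformly from the first half and $\ell-1$ distinct points uniformly from the second. Its output is $Y_2=(\Lambda,\Psi)$. Here $\Lambda$ lists the points, and $\Psi\in\mathbb{F}^{g\ell}$ lists the value of each $a'_s$ at the first point and the values of each $b'_s$ at the others. Counting roots, two distinct values of $\omega'$ give the same $\Psi$ with probability at most $\eta\triangleq\ell2^{1-m}$.

This is an exclusion channel, computable from the machine and $\ell$. We consider the integer rates
\begin{align*}
R_c=dm-\abs{\mathcal{K}},\quad R_1=R_c+\lambda,\quad R_2^\star=g(L-\ell-\gamma).
\end{align*}

\subsection*{Achievability if the machine halts}
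Take an action on $[n]$ in which all points pass. We build a code of length $n$. The graph that joins $t$ to $wt\ne t$ for $w\in\mathcal{K}$ has degrees less than $\abs{\mathcal{K}}$, so we can fix a proper coloring with $\abs{\mathcal{K}}$ colors.

Let $M_1=(M_c,\mat{J}^n)$. For each $t$, the index $M_c$ specifies a name $\nu_t\in\mathbb{F}$ whose first $\abs{\mathcal{K}}$ bits encode the color of $t$. It also specifies the free coordinates of vertices $a_{t,s}$. This takes $nR_c$ bits. Put $\theta_t(w)=\nu_{wt}$, fill in the header of $a_{t,s}$ from $\theta_t$, and let $b_{t,s}=a_{st,s}$. These data form a record $\omega_t$, because $\theta_t(ws)=\theta_{st}(w)$ and because $\theta_t(w)=\theta_t(e)$ exactly when $wt=t$. Encoder~1 transmits \eqref{eq:probe} with $\omega_t$ and $J_t$. Every name and every free coordinate is visible at some time, so Decoder~1 recovers $M_1$.

The message $M_2$ selects a bin for each pair $(t,s)$, which takes $nR_2^\star$ bits. Encoder~2 computes the records from $M_c$, picks a neighbor $a'_{t,s}$ of $a_{t,s}$ in the selected bin, and lets $b'_{t,s}=a'_{st,s}$. Then $Z_t=0$ for all $t$. Decoder~2 sees one value of the polynomial $a'_{st,s}$ at time $st$ and $\ell-1$ further values at time $t$, so it recovers the polynomial and its bin.

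Repeating this zero-error code shows that, for every $\ell$ considered,
\begin{align}
(R_1,R_2^\star,R_c,\delta_0)\in\mathcal{C}.\label{eq:complete}
\end{align}

\subsection*{Converse if the machine does not halt}
We show that in this case
\begin{align}
R_2^\star-C_2(R_1,R_c)\rightarrow\infty\quad\text{as }\ell\rightarrow\infty.\label{eq:sound}
\end{align}
Suppose instead that the difference is at most a constant $c_0$ for infinitely many $\ell$. By Fano's inequality, for each such large $\ell$ and every $\epsilon\in(0,1)$ there is a code, of some length $n$, with
\begin{align*}
&H(\mat{X}_1^n)\ge n(R_1-\epsilon),\qquad H(M_c)\le n(R_c+\epsilon),\\
&I(M_2;\mat{Y}_2^n)\ge n(R_2^\star-c_0-\epsilon),
\end{align*}
and $\sum_t\Pr(Z_t=1)\le n\epsilon$. Write $X_{2t}=(\Omega_t,\Omega'_t)$ and let
\begin{align*}
N=gn,\qquad\Xi=M_c,\qquad\Xi'=(M_2,\mat{Y}_2^n).
\end{align*}
We will estimate $\Omega_t$ from $\Xi$ and $\Omega'_t$ from $\Xi'$, check that the estimates form a tight system, and extract an action.

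\emph{Estimating the records.} Fix $\ell$ and let $U=(M_c,Q)$ as in Section~\ref{sec:det}. Then $H(X_{1Q}|U)\ge\lambda-2\epsilon$. The triple formed by $H(X_{1Q}|U)$, $\Pr(Z_Q=1)$, and $H(\Omega_Q|U)$ lies in the convex hull of the corresponding triples for product input pmfs. This hull is compact.

Under a product pmf with $Z=0$ almost surely, \eqref{eq:probe} makes $X_1$ a function of $J$, so $H(X_1)\le\lambda$. If equality holds, $J$ has full support. The record is then constant, since two records $\omega\ne\tilde{\omega}$ would require different last bits when $J=\omega$. It follows that $H(\Omega_Q|U)\rightarrow0$ as $\epsilon\rightarrow0$.

We can thus fix $\epsilon\le1/L$, a code, and records $\hat{\Omega}_t$ determined by $\Xi$ such that $\sum_t\Pr(\hat{\Omega}_t\ne\Omega_t)\le n/L$. Denote the components of $\hat{\Omega}_t$ by $\theta_t,A_{t,s},B_{t,s}$. The first entry of $X_{1t}$ differs from $v(\hat{\Omega}_t)$ at most $2n/L$ times on average, and $dm=O(L)$. By Fano's inequality, the entropy of $\mat{X}_1^n$ given these visible parts is at most $n\lambda+O(n)$. Hence,
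\begin{align}
H(v(\hat{\Omega}_1),\ldots,v(\hat{\Omega}_n))\ge ndm-O(n).\label{eq:visible}
\end{align}

\emph{Estimating the polynomials.} Let
\begin{align*}
H_t=H(\Psi_t|\Lambda_t,M_2,\mat{Y}_2^{t-1}).
\end{align*}
Since $\Lambda_t$ is independent of the messages and of the earlier outputs, the chain rule gives $I(M_2;\mat{Y}_2^n)\le NL-\sum_tH_t$ and
\begin{align}
I(\Xi;\Xi')&=I(M_c;\mat{Y}_2^n|M_2)\nonumber\\
&\le\sum_tH_t\le N\ell+o(N\ell).\label{eq:budget}
\end{align}
Moreover, because $M_2$ and $M_c$ are independent,
\begin{align}
H(\mat{\Psi}^n|\mat{\Lambda}^n,\Xi)\ge I(M_2;\mat{Y}_2^n)\ge NL-O(N\ell).\label{eq:values}
\end{align}
Let $p_t$ be the conditional pmf of $\Omega'_t$ given $(M_2,\mat{Y}_2^{t-1})$. Jensen's inequality, applied to the average over $\Lambda_t$, gives
\begin{align*}
H_t&\ge-\E\log(p_t(\Omega'_t)+\eta)\\
&\ge\tfrac12\log(1/\eta)\Pr(p_t(\Omega'_t)\le\sqrt{\eta})-1.
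\end{align*}
By \eqref{eq:budget}, these probabilities add up to $O(n\ell/m)=o(n)$. Fewer than $1/\sqrt{\eta}$ values have mass above $\sqrt{\eta}$, so the probability that a wrong one among them is consistent with $Y_{2t}$ is at most $\sqrt{\eta}$. Thus, the maximum a posteriori estimate of $\Omega'_t$ from $(M_2,\mat{Y}_2^t)$ is wrong $o(n)$ times on average. Denote its components by $A'_{t,s},B'_{t,s}$. This estimate is always consistent with $Y_{2t}$, so together with $\Lambda_t$ it determines $\Psi_t$.

\emph{Tightness.} Identify $[N]$ with $[n]\times\mathcal{G}$. Condition 1) of Definition~\ref{def:tight} is \eqref{eq:budget}. Condition 2) holds because all slots of time $t$ are edges when $Z_t=0$ and both estimates are right.

All but $O(1)$ coordinates of each $A_{t,s}$ are visible, so \eqref{eq:visible} gives $H(\mat{A}^N)\ge NL-O(Nm)$. The values of the polynomials $A'_{t,s}$ contribute at most $Nm$ to \eqref{eq:values}, so $H(\mat{B}'^N)\ge NL-O(Nm)$. This is condition 3).

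For condition 4), note that each primed vertex $S'$, together with $\mat{\Lambda}^n$, determines a coordinate $C\in\mathbb{F}$ of $\mat{\Psi}^n$, with different coordinates for different slots. Given $\Xi$, at most $2^{2\tau}$ values of $S'$ have $h(S'|\Xi)<2\tau$. Therefore,
\begin{align*}
H(C|\mat{\Lambda}^n,\Xi)\le1+2\tau+m\Pr(h(S'|\Xi)\ge2\tau).
\end{align*}
By \eqref{eq:values}, the left sides fall short of $m$ by $O(N\ell)$ in total. Hence the probabilities $\Pr(h(S'|\Xi)<2\tau)$ add up to $O(N\ell/m)=o(N)$. The same argument applies to the unprimed vertices. Each has a visible coordinate, and by \eqref{eq:visible} and \eqref{eq:budget} the visible parts have entropy $ndm-O(N\ell)$ given $\Xi'$.

\emph{Extracting an action.} Take $\Pi$ and $\sigma$ from Lemma~\ref{lemma:matching}. Because of the headers, $B_{t,s}=A_{\sigma(t,s)}$ is possible only if $\sigma(t,s)=(t',s)$ for some $t'$. For each $s$, the relation $\sigma(t,s)=(t',s)$ defines a partial injection $t\mapsto t'$, which we extend to a permutation of $[n]$ by a fixed rule. This gives an action determined by $\Pi$. Apart from $o(n)$ pairs $(t,s)$ on average, we have $B_{t,s}=A_{st,s}$, and so
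\begin{align}
\theta_t(ws)=\theta_{st}(w)\quad\text{for all }w\in\mathcal{K}_s.\label{eq:shift}
\end{align}
Put $\nu_t=\theta_t(e)$. Reading \eqref{eq:shift} at time $t$ removes a final letter $s$ from a word, and reading it at time $s^{-1}t$ removes a final letter $s^{-1}$. By induction on the length of $w$, all but $o(n)$ points $t$, on average, satisfy
\begin{align}
\theta_t(w)=\nu_{wt}\quad\text{for all }w\in\mathcal{K}.\label{eq:names}
\end{align}

It remains to rule out equal names at different points. For $w\in\mathcal{K}$, let $\mathcal{D}_w=\{t:wt\ne t,\ \nu_{wt}=\nu_t\}$. The graph on $[n]$ with edges $\{t,wt\}$, $t\in\mathcal{D}_w$, has at most $n-\abs{\mathcal{D}_w}/2$ components, and the name is constant on each. Describing $\mathcal{D}_w$ with $n$ bits, we obtain
\begin{align*}
H(\mat{\nu}^n|\Pi)\le n+m\left(n-\tfrac12\E\abs{\mathcal{D}_w}\right).
\end{align*}
On the other hand, \eqref{eq:visible} and $I(\Xi;\Pi)=O(n\ell)$ give $H(\mat{\nu}^n|\Pi)\ge nm-o(nm)$. Thus $\E\abs{\mathcal{D}_w}=o(n)$.

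Every point $t$ that satisfies \eqref{eq:names} and lies in no $\mathcal{D}_w$ passes, because
\begin{align*}
\{w\in\mathcal{K}:wt=t\}=\{w\in\mathcal{K}:\theta_t(w)=\theta_t(e)\}\in\mathcal{F}.
\end{align*}
So there are finite actions in which a fraction $1-o(1)$ of the points pass. This contradicts Lemma~\ref{lemma:tests} and proves \eqref{eq:sound}.

\subsection*{Reduction from the halting problem}
By \eqref{eq:complete} and \eqref{eq:sound}, the machine fails to halt if and only if $(R_1,R_2^\star,R_c,\delta_0)\notin\mathcal{C}$ for some $\ell$. The non-halting machines are not recursively enumerable, which proves i). For ii), we may take $\Delta$ to be an integer. An algorithm with error at most $\Delta$ would return a value below $R_2^\star-\Delta$ for some $\ell$ exactly when the machine does not halt. This gives the same contradiction.
\end{proof}

\section{Conclusion}
\label{sec:concl}
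We have enlarged the achievable region of \cite{BTS14} for two coordinated transmitters and supplied an outer bound. The bounds give the communication-interference capacity region for every channel whose second link is deterministic, and for all channels up to an explicit, possibly zero, coordination rate. We have then shown that, once the second link may be noisy, no algorithm computes the region for all channels, even if the first link is noiseless. The alphabets in our reduction grow without bound. The question of computability for alphabets of a fixed size remains open.

\end{document}
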